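# The overshoot of randomly scheduled methods for monotone variational inequality and split feasibility problems with unknown operator norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong's regularization extragradient method solves the split feasibility problem with steps fixed in advance, without knowledge of the norm $L$ of the operator. Its iterates may move exponentially far from the solution before they converge. We determine how far this overshoot can be reduced when the coefficients remain independent of the data but may be random. We treat both the split feasibility problem and a monotone variational inequality coupled with infinitely many inverse strongly monotone operators, in Hilbert spaces.

Consider strongly convergent methods with residual $O(N^{-\rho})$ after $N$ evaluations, where $0<\rho<1$. The infimum of the exponents $a$ for which the overshoot is at most $\exp(L^a)$ with probability at least $1-\delta$, for large $L$, equals $1/(1-\rho)$ if $\delta\le\rho$. If $\rho<\delta<1$, it equals $e^{-D(\delta\|\rho)}/(1-\rho)$, where $D$ is the binary relative entropy. When no rate is required, a bound is attainable with a fixed probability in $(0,1)$ exactly when it is superpolynomial. The lower bounds concern methods built from operator evaluations, projections onto the sets of the problem and prescribed linear combinations. They do not cover adaptive step sizes.

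*Keywords.* Browder–Tikhonov regularization; extragradient method; random step sizes; lower bounds.

## 1. Introduction and preliminaries

Let $K$ be a closed convex subset of a real Hilbert space $H$, with metric projection $P_K$. For $F:K\to H$, write $VI(K,F)$ for the set of $p\in K$ such that $\langle Fp,x-p\rangle\ge0$ for all $x\in K$. The operator $F$ is $\lambda$-inverse strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\lambda\|Fx-Fy\|^2$ on $K$.

Following Buong [4], we seek the point $p_*$ nearest to a given $x^+\in H$ in the set
$$\Gamma=VI(K,A_0)\cap\bigcap_{i\ge1}\{x\in K:A_ix=0\},\tag{1}$$
which is assumed nonempty. We say that the problem has *size at most $L$* if $A_0$ is monotone and $L$-Lipschitz, and every $A_i$, $i\ge1$, is $(1/L)$-inverse strongly monotone. All problems considered have finite size. Put $d=\|x^+-p_*\|$. The residual of the variational inequality is measured by
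$$\operatorname{gap}(x)=\sup\{\langle A_0v,x-v\rangle:v\in K,\ \|v-p_*\|\le1\}.$$

Korpelevich [6] introduced the extragradient iteration
$$y^k=P_K(z^k-r^{-1}Fz^k),\qquad z^{k+1}=P_K(z^k-r^{-1}Fy^k),\tag{2}$$
and Antipin and Vasiliev [1] regularized it. Buong extended their method to (1) by using the operators
$$F_m=A_0+\alpha_m^\mu\sum_{i=1}^m\frac{\gamma_i}{\gamma_1+\dots+\gamma_m}A_i+\alpha_m(I-x^+),\qquad0<\mu<1.\tag{3}$$
We take $\gamma_i=2^{-i}$. He deduced a method for the split feasibility problem whose parameters do not involve the operator norm [4, Remark 5]. In contrast to the self-adaptive rule of López et al. [7], these parameters do not depend on the iterates either.

This independence has a price, because the early steps may be too long for the operator. In Section 3 we show that, with the parameters tested in [4], the distance to the solution can grow by a factor $\exp(cL^{16/5})$ with $c>0$. Exponential transients for gradient methods with polynomially decaying steps appear in the upper bounds of Moulines and Bach [9]. Yang, Li, Fatkhullin and He [11, Theorem 2] proved that they do occur for the steps $\eta/\sqrt{k+1}$.

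In this paper we ask how much of this price can be avoided by any choice of coefficients that is independent of the data, random choices included.

A *schedule* is an infinite list of instructions, the same for all problems. Starting from $x^+$, each instruction creates one vector. This vector is a real linear combination of earlier vectors with listed coefficients, or it is $P_Kz$ or $A_iP_Kz$ for an earlier vector $z$. Instructions of the last type are *evaluations*, and there are infinitely many of them. Some vectors of $K$ are marked as outputs, the first being $P_Kx^+$. For real $N\ge0$, let $x_N$ be the last output created with at most $N$ evaluations.

A *random schedule* is drawn from a distribution that does not depend on the problem. We say that it

- is *convergent* if, for every problem, $x_N\to p_*$ strongly with probability one;
- has *order $\rho$* if, for every problem, $N^\rho\operatorname{gap}(x_N)$ is bounded in probability as $N\to\infty$;
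- *attains $M$ with risk $\delta$* if, for all large $L$ and every problem of size at most $L$,
$$\Pr\Big\{\sup_N\|x_N-p_*\|>M(L)\,d\Big\}\le\delta(L).\tag{4}$$

The risk may be a constant or a function of $L$.

For $0<\rho<1$ and $0\le\delta<1$, put
$$a_*(\rho,\delta)=\inf_{c\ge1}\Big(1+\frac{\rho c}{1-\rho}\Big)c^{-\delta}
=\begin{cases}\dfrac1{1-\rho},&\delta\le\rho,\\[2mm]\dfrac{e^{-D(\delta\|\rho)}}{1-\rho},&\delta>\rho,\end{cases}\tag{5}$$
where $D(\delta\|\rho)=\delta\log\frac\delta\rho+(1-\delta)\log\frac{1-\delta}{1-\rho}$. Differentiation shows that the infimum is reached at $c=\max\{1,\frac{\delta(1-\rho)}{\rho(1-\delta)}\}$. The function $a_*$ is continuous.

We prove that $a_*(\rho,\delta)$ is the critical exponent for attaining $\exp(L^a)$ with risk $\delta$ by convergent schedules of order $\rho$. Thus randomization lowers the exponent exactly when the risk exceeds the order. Without a rate requirement, every superpolynomial bound is attainable with any fixed positive risk. For a wide range of bounds we also determine how fast the risk can tend to zero.

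The reduction of methods with prescribed coefficients to polynomials is standard; see Arjevani and Shamir [2]. For a deterministic schedule, the polynomial estimates are of a classical kind, related to Hall's condition and to weighted Markov–Bernstein inequalities [8, Sections 2, 7 and 8]. Lemma 1.3 adapts that Poisson integral argument. The randomly shifted geometric grid used below comes from linear search [3, 5]. The contribution here is the exact dependence on the risk, which I have not found in earlier work.

We need four lemmas.

**Lemma 1.1** ([4, Theorem 2.1 and (10)]). *Let $\alpha_m\downarrow0$. Then $VI(K,F_m)$ consists of one point $u^m$, we have $\|u^m-x^+\|\le d$, and $u^m\to p_*$ strongly.*

**Lemma 1.2** (cf. [6, 10]). *Let $F$ be monotone and $\ell$-Lipschitz on $K$, let $u\in VI(K,F)$, and let $r\ge1$. The points produced by $n$ steps of (2) from $z^0\in K$ lie within $(1+\ell)^{2n}\|z^0-u\|$ of $u$. If $r\ge\ell$, they lie within $2\|z^0-u\|$ of $u$, and*
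$$\frac1n\sum_{k<n}\langle Fy^k,y^k-v\rangle\le\frac r{2n}\|z^0-v\|^2\qquad\forall v\in K.\tag{6}$$

*Proof.* Write $z,y,z'$ for $z^k,y^k,z^{k+1}$. Since $u=P_K(u-Fu/r)$,
$$\|y-u\|\le(1+\ell/r)\|z-u\|,\qquad\|z'-u\|\le(1+\ell/r)^2\|z-u\|.$$
This gives the first assertion. If $r\ge\ell$, the projection inequality and the Lipschitz bound give
$$\begin{aligned}
\tfrac2r\langle Fy,z'-v\rangle&\le\|z-v\|^2-\|z'-v\|^2-\|z-z'\|^2,\\
\tfrac2r\langle Fz,y-z'\rangle&\le\|z-z'\|^2-\|y-z'\|^2-\|z-y\|^2,\\
\tfrac2r\langle Fy-Fz,y-z'\rangle&\le\|z-y\|^2+\|y-z'\|^2.
\end{aligned}$$
Their sum is $\frac2r\langle Fy,y-v\rangle\le\|z-v\|^2-\|z'-v\|^2$, which yields (6). Taking $v=u$ shows that $\|z^k-u\|$ is nonincreasing, and the remaining assertion follows. □

For $0<\eta\le1$, let $\nu_\eta$ be the probability measure on $[-1,1]$ with density $\frac\eta2|t|^{\eta-1}$. For a complex polynomial $f$, put
$$\|f\|_r^2=\frac1{2r}\int_{-r}^r|f|^2dt,\qquad e_\eta(f)^2=\int|tf(t)|^2d\nu_\eta,\qquad J(f)=\int_{|t|>1}\frac{\log^+|f(t)|}{t^2}\,dt.$$
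Clearly,
$$\|f\|_L\ge\sqrt{r/L}\,\|f\|_r\qquad(L\ge r),\tag{7}$$
and Jensen's inequality gives
$$\int_{r/2<|t|\le r}\frac{\log^+|f(t)|}{t^2}\,dt\le\frac8r\log(1+\|f\|_r).\tag{8}$$

**Lemma 1.3.** *If $f(0)\ne0$, $0<h\le1$ and $e_\eta(f)\le\varepsilon\le1$, then*
$$\log\frac{h|f(0)|}\varepsilon\le\frac12\log\frac2{\eta h^\eta}+\frac h\pi\Big(J(f)+2+2\log\frac1\varepsilon\Big).\tag{9}$$

*Proof.* Let $d\Pi=h\,dt/(\pi(t^2+h^2))$. For $\zeta\in\mathbb C$, the Poisson formula gives
$$\int\log|t-\zeta|\,d\Pi=\log\big|\operatorname{Re}\zeta+i(h+|\operatorname{Im}\zeta|)\big|.$$
This is at least $\log|\zeta|$, and it equals $\log h$ when $\zeta=0$. Factoring $f$, we see that the left side of (9) is at most $\int\log(|tf|/\varepsilon)\,d\Pi$.

On $[-1,1]$ we have $d\Pi/d\nu_\eta\le1/(\eta h^\eta)$, because $h^{1+\eta}|t|^{1-\eta}\le t^2+h^2$. By Jensen's inequality, this interval contributes at most
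$$\frac12\log\Big(1+\varepsilon^{-2}\int_{-1}^1|tf|^2d\Pi\Big)\le\frac12\log\frac2{\eta h^\eta}.$$
For $|t|>1$, use $d\Pi\le h\,dt/(\pi t^2)$ and bound the integrand by $\log^+|f|+\log|t|+\log(1/\varepsilon)$. □

**Lemma 1.4.** *Let $0<\theta<\rho<1$ and $\eta=\frac15\min\{\rho-\theta,1-\rho\}$. The following holds for all large $N$. If*
$$\deg f\le N,\qquad|f(0)|\ge\tfrac12,\qquad e_\eta(f)\le N^{\eta-\rho},\tag{10}$$
*then $\log\|f\|_r\ge2rN^\theta$ for some $r\in[N^\eta,N^{1-\theta}]$.*

*Proof.* All estimates below hold for large $N$, uniformly in $f$. Apply (9) with $\varepsilon=N^{\eta-\rho}$ and $h=N^{2\eta-\rho}$. The left side is at least $\eta\log N-\log2$. Apart from $hJ(f)/\pi$, the right side is at most $\frac\eta2\log N+O(1)$. Hence
$$J(f)\ge N^{\rho-2\eta}.$$

Next, $\|tf\|_1\le\eta^{-1/2}\varepsilon\le1$. Expand $tf$, of degree $n\le N+1$, in Legendre polynomials. The $j$th of these is bounded by $(2|t|)^j$ for $|t|\ge1$. The Cauchy–Schwarz inequality gives
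$$|f(t)|\le(n+1)(2|t|)^n\le(4|t|)^{N+1}\qquad(|t|\ge1).$$
The range $|t|>\frac12N^{1-\theta}$ therefore contributes only $O(N^\theta\log N)=o(N^{\rho-2\eta})$ to $J(f)$.

The remaining range is covered by at most $\log_2N$ dyadic shells. By (8), some $r_0\in[2,N^{1-\theta}]$ satisfies
$$\log(1+\|f\|_{r_0})\ge r_0N^{\rho-3\eta}.$$
Put $r=\max\{r_0,N^\eta\}$, so that $r\le r_0N^\eta$ and $r\le N^{1-\theta}$. By (7),
$$\log\|f\|_r\ge rN^{\rho-4\eta}-1-\tfrac12\log N\ge2rN^\theta.\qquad\square$$

Section 2 contains the results for problem (1). Section 3 proves them for the split feasibility problem and gives examples.

## 2. Main results

All upper bounds come from one method.

**Block method.** For $m=1,2,\dots$, perform $n_m$ steps of (2) with $F=F_m$, $r=r_m$ and $z^0=P_Kx^+$. Output $\bar y^m=n_m^{-1}\sum_{k<n_m}y^k$.

**Theorem 2.1.** *Suppose that $1\le r_m\to\infty$, $1\ge\alpha_m\downarrow0$ and $\alpha_mn_m/r_m\to\infty$. Consider a problem of size at most $L$, where $L\ge3$, and put*
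$$\ell=2L+2,\qquad n(L)=\max\big(\{1\}\cup\{n_m:r_m<\ell\}\big).$$
*Then:*

(i) *$\bar y^m\to p_*$ strongly;*

(ii) *$\operatorname{gap}(\bar y^m)\le B(\alpha_m^\mu+r_m/n_m)$ whenever $r_m\ge\ell$, where $B$ depends only on $L$ and $d$;*

(iii) *all iterates and outputs lie within $L^{6n(L)}d$ of $p_*$.*

*Proof.* The operator $F_m$ is $\ell$-Lipschitz and $\alpha_m$-strongly monotone. By Lemma 1.1, $\|z^0-u^m\|\le d\le\ell d$ and $\|u^m-p_*\|\le2d$.

(i) If $r_m\ge\ell$, then (6) with $v=u^m$ gives
$$\alpha_m\|\bar y^m-u^m\|^2\le\frac{r_m\ell^2d^2}{2n_m}.$$
Now apply Lemma 1.1.

(ii) Let $v\in K$ with $\|v-p_*\|\le1$. Monotonicity and (6) give
$$\langle F_mv,\bar y^m-v\rangle\le\frac{r_m}{2n_m}\|z^0-v\|^2.$$
Since $A_ip_*=0$ for $i\ge1$, we have $\|F_mv-A_0v\|\le\alpha_m^\mu L+\alpha_m(1+d)$. Finally, Lemma 1.2 bounds $\|\bar y^m-v\|$ in terms of $L$ and $d$.

(iii) By Lemma 1.2, the distance to $p_*$ is at most
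$$\big(\ell(1+\ell)^{2n(L)}+2\big)d\le(1+\ell)^{2n(L)+1}d.$$
It remains to use $1+\ell\le L^2$. □

The lower bounds use the following **test problems**. For a compactly supported probability measure $\nu$ on $\mathbb R$, let $K=H=L^2(\nu;\mathbb C)$, viewed as a real Hilbert space. Put
$$(A_0x)(t)=it\,x(t),\qquad A_j=0\quad(j\ge1),\qquad x^+=1.$$
Induction over the instructions shows that $x_N=f_N$ is a polynomial of degree at most $N$. It depends on the schedule but not on $\nu$. We use three facts.

- If $\nu$ is the point mass at $0$, then $p_*=1$. Every convergent schedule therefore has $f_N(0)\to1$ almost surely.
- If $\nu=\nu_\eta$, then $p_*=0$ and $\operatorname{gap}(x_N)=e_\eta(f_N)$, since $A_0$ is skew.
- If $\nu$ is uniform on $[-L,L]$, then the size is at most $L$, $p_*=0$ and $d=1$. Thus (4) implies
$$\Pr\{G(L)>M(L)\}\le\delta(L),\qquad\text{where }G(L)=\sup_N\|f_N\|_L.\tag{11}$$

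**Theorem 2.2.** *Let $0<\rho<1$ and $0\le\delta<1$.*

(i) *If $a>a_*(\rho,\delta)$, some convergent random schedule of order $\rho$ attains $\exp(L^a)$ with risk $\delta$.*

(ii) *If $0<a<a_*(\rho,\delta)$, no such schedule exists.*

*Proof.* (i) By (5) and continuity, there are $\rho_1\in(\rho,1)$ and $c>1$ such that
$$\kappa c^{-\delta}<a,\qquad\text{where }\kappa=1+\frac{\rho_1c}{1-\rho_1}.$$
Choose $\rho_2\in(\rho,\rho_1)$ and $\mu\in(\rho/\rho_2,1)$. Draw one number $U$ uniformly from $[0,1)$, and form the grid
$$\{\exp(c^{\,j+U}):j\in\mathbb Z\}.$$
Run the block method with $r_m$ equal to the largest grid point not exceeding $2^{(1-\rho_1)m}$, and with
$$n_m=\lceil r_m2^{\rho_1m}\rceil,\qquad\alpha_m=2^{-\rho_2m}.$$
The next grid point after $r_m$ is $r_m^c$, so $r_m^c>2^{(1-\rho_1)m}$. Hence $r_m\to\infty$ uniformly in $U$, and
$$n_m\le\min\{2^m,\lceil r_m^\kappa\rceil\}.$$

Theorem 2.1 gives convergence and $\operatorname{gap}(\bar y^m)=O(2^{-\mu\rho_2m})$. The first $m$ blocks use $O(m2^m)$ evaluations. Since $\mu\rho_2>\rho$, we get $\operatorname{gap}(x_N)=O(N^{-\rho})$ for every value of $U$.

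Fix $L\ge3$. The fractional part $W$ of $\log_c\log\ell-U$ is uniform on $[0,1)$, and the largest grid point not exceeding $\ell$ is $\ell^{c^{-W}}$. With probability $1-\delta$ we have $W\ge\delta$, and then
$$n(L)\le\lceil\ell^{\kappa c^{-\delta}}\rceil.$$
For large $L$, this implies $L^{6n(L)}\le\exp(L^a)$. Theorem 2.1(iii) finishes the proof.

(ii) Suppose that such a schedule exists. By continuity, choose $0<\theta<\rho$ and $\delta<\delta'<1$ with $a<a_*(\theta,\delta')$. In particular, $a<1/(1-\theta)$. Take $\eta$ from Lemma 1.4. The test problems show that the probability that $f_N$ satisfies (10) tends to one.

*Step 1: each good output forces an interval of failures.* Let $N=e^v$ be large, and let $f_N$ satisfy (10). Take $r$ from Lemma 1.4. If
$$r<L<(rN^\theta)^{1/a},$$
then $L^a<rN^\theta\le N$. By (7),
$$\log G(L)\ge2rN^\theta-\tfrac12\log L>L^a.$$
Thus $G(L)>\exp(L^a)$ whenever $\log L$ belongs to
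$$I_v=\Big(\log r,\ \frac{\log r+\theta v}a\Big).$$
We have $\eta v\le\log r\le(1-\theta)v$, so $I_v\subset(\eta v,v/a)$. The interval is nonempty because $a<1/(1-\theta)$.

*Step 2: these intervals cannot overlap too much.* Let $\sigma$ be the measure $ds/s$ on $(0,\infty)$, and let $V$ be large. Fix a realization of the schedule. Let $E$ be the set of $v\in[V,V^2]$ for which $f_{e^v}$ satisfies (10). Put
$$O=\bigcup_{v\in E}I_v\subset(\eta V,V^2/a).$$

Consider a component $(s_1,s_2)$ of the open set $O$. If $I_v$ lies in this component, then the corresponding $r$ satisfies
$$s_1\le\log r\le(1-\theta)v,\qquad\log r+\theta v\le as_2.$$
Consequently,
$$\frac{s_1}{1-\theta}\le v\le\frac{as_2-s_1}\theta.\tag{12}$$
Let $c\ge1$ be the ratio of the right endpoint in (12) to the left one. The interval (12) has $\sigma$-measure $\log c$, and (5) gives
$$\frac{s_2}{s_1}=\frac1a\Big(1+\frac{\theta c}{1-\theta}\Big)\ge\frac{a_*(\theta,\delta')}a\,c^{\delta'}\ge c^{\delta'}.$$
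The intervals (12), one for each component, cover $E$. Summing over the components gives
$$\sigma(O)\ge\delta'\sigma(E).$$

*Step 3: averaging.* By Steps 1 and 2, every realization satisfies
$$\sigma\{s\in(\eta V,V^2/a):G(e^s)>\exp(e^{as})\}\ge\delta'\sigma(E).$$
Take expectations. Fubini's theorem and (11) yield
$$\delta\Big(\log V+\log\frac1{a\eta}\Big)\ge\delta'(1-o(1))\log V.$$
As $V\to\infty$, this contradicts $\delta<\delta'$. □

**Remark 1.** The theorem does not decide the endpoint $a=a_*(\rho,\delta)$.

**Remark 2.** The gain from randomization cannot be seen in expectation. Suppose that a convergent schedule of order $\rho$ satisfies $\mathbb E\log^+G(L)=O(L^a)$. By Markov's inequality, (11) holds for $M(L)=\exp(L^{a'})$ with any $a'>a$ and any fixed positive risk. The proof of (ii) then forces $a\ge1/(1-\rho)$.

If no rate is required, the overshoot can be far smaller.

**Theorem 2.3.** (i) *Let $0<\delta<1$ be constant and let $M\ge1$. Some convergent random schedule attains $M$ with risk $\delta$ if and only if $\log M(L)/\log L\to\infty$.*

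(ii) *Let $q=\log M$ be continuous and strictly increasing. Suppose that, for some $0<b<1$ and all large $L$,*
$$(\log L)^{1+b}\le q(L)\le L^{1-b}.$$
*Fix a sufficiently large $L_1$ and put $L_{k+1}=q^{-1}(L_k)$. Let $\delta(\cdot)$ be nonincreasing with values in $[0,1]$. Some convergent random schedule attains $M$ with risk $\delta(\cdot)$ if and only if*
$$\sum_{k=1}^\infty\delta(L_k)=\infty.\tag{13}$$

*Proof.* We first describe a construction. Take positive integers $R_1<R_2<\cdots$ and numbers $\omega_k\in[0,1]$ with $\sum\omega_k=\infty$. Select each index $k$ independently with probability $\omega_k$. Almost surely, infinitely many indices are selected. Run the block method with $r_m$ equal to the $m$th selected $R_k$, and with
$$n_m=r_m^3,\qquad\alpha_m=1/(m+1).$$
Since $r_m\ge m$, Theorem 2.1 applies.

*Sufficiency in (i).* Put $\omega_k=\delta$. Let $R_k$ increase so fast that $\log M(L)\ge6R_k^3\log L$ whenever $2L+2>R_{k+1}$. Suppose that $R_k<2L+2\le R_{k+1}$ with $k\ge2$. Unless $k$ is selected, $n(L)\le R_{k-1}^3$, and hence $L^{6n(L)}\le M(L)$.

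*Necessity in (i).* Almost surely, $f_N(0)\to1$ and $\|f_N\|_1\to0$. The degrees of the $f_N$ are therefore unbounded, and $G(L)/L^s\to\infty$ almost surely for every $s$. If $M(L)\le L^s$ along a sequence tending to infinity, the probability in (11) tends to one along that sequence.

*Sufficiency in (ii).* We have $L_{k+1}\ge L_k^{1/(1-b)}$. Choose an integer $s\ge1$ such that
$$\frac b{1+b}(1-b)^{1-s}\ge4,$$
and put
$$R_k=\lceil2L_k+2\rceil,\qquad\omega_k=\delta(L_{k+s})/s.$$
Let $L_i\le L<L_{i+1}$ with $i$ large. Only indices $k\le i$ can contribute to $n(L)$. The probability that some $k\in(i-s,i]$ is selected is at most $\delta(L_{i+1})\le\delta(L)$. If none is selected, then $n(L)\le R_{i-s}^3$, whereas
$$\frac{q(L)}{\log L}\ge q(L)^{b/(1+b)}\ge L_{i-1}^{b/(1+b)}\ge L_{i-s}^4\ge6R_{i-s}^3.$$
Thus $L^{6n(L)}\le M(L)$.

*Necessity in (ii).* Almost surely, $f_N(0)\to1$ and $e_1(f_N)\le\|f_N\|_1\to0$. Inequality (9), with $h=\eta=1$ and $\varepsilon=e_1(f_N)$, gives $J(f_N)\to\infty$. By (8),
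$$\sum_{k\ge1}2^{-k}\log(1+G(2^k))=\infty\quad\text{almost surely}.$$
Put $\theta=\sqrt{1-b}<1$. Then, almost surely, $\log G(r)\ge2r^\theta$ for arbitrarily large $r$.

Define $\Phi(r)=q^{-1}(r^\theta)$. For a large $r$ with the property just obtained and $r\le L\le\Phi(r)$, we have $\log L\le q(L)\le r^\theta$. By (7),
$$\log G(L)\ge2r^\theta-\tfrac12\log L>q(L).$$

For large $r$ we also have $\Phi(r)\ge r^{1/\theta}$, and so $\Phi(\Phi(r))\ge q^{-1}(r)$. Put $L'_1=L_1$ and $L'_{k+1}=\Phi(L'_k)$. Every interval $[r,\Phi(r)]$ with $r\ge L_1$ contains some $L'_k$. Hence, almost surely, $G(L'_k)>M(L'_k)$ for infinitely many $k$. The Borel–Cantelli lemma and (11) give $\sum\delta(L'_k)=\infty$. Since $L'_{2k-1}\ge L_k$ and $\delta$ is nonincreasing, (13) follows. □

## 3. Applications and examples

### 3.1. The split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. We seek the point $p_*$ nearest to $x^+$ in the set
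$$\{x\in C:Ax\in Q\},\tag{14}$$
which is assumed nonempty. The size is now $\|A\|$, and the residual $\operatorname{dist}(Ax,Q)$ replaces the gap. A schedule may use linear combinations, $P_C$, $P_Q$, $A$ and $A^*$. Applications of $A$ and $A^*$ count as evaluations. Outputs lie in $C$, the first being $P_Cx^+$.

**Theorem 3.1.** *With these definitions, Theorems 2.2 and 2.3 hold for problem (14).*

*Proof.* For the lower bounds, take $C=H_1=H_2=L^2(\nu;\mathbb R)$, $Q=\{0\}$, $(Ax)(t)=tx(t)$ and $x^+=1$. The outputs are again polynomials of degree at most $N$ that do not depend on $\nu$. The three facts stated for the test problems remain true, and nothing else was used.

For the upper bounds, run the block method on $K=C\times Q\times H_2$ with
$$F_m(x,w,\xi)=\big(A^*\xi+\alpha_m(x-x^+),\ -\xi,\ w-Ax+\alpha_m\xi\big).$$
Start from $z^0=(P_Cx^+,P_QAP_Cx^+,0)$, and output the first component of $\bar y^m=(\bar x,\bar w,\bar\xi)$. It suffices to verify Theorem 2.1 for the first components. If $\|A\|\le L$, then $F_m$ is monotone and $\ell$-Lipschitz.

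Let $\hat x_m$ minimize $\operatorname{dist}(Ax,Q)^2+\alpha_m^2\|x-x^+\|^2$ over $C$. Put
$$\hat w_m=P_QA\hat x_m,\qquad\hat\xi_m=(A\hat x_m-\hat w_m)/\alpha_m.$$
The optimality conditions say that $u^m=(\hat x_m,\hat w_m,\hat\xi_m)$ belongs to $VI(K,F_m)$. Comparison with $p_*$ gives
$$\|\hat x_m-x^+\|^2+\|\hat\xi_m\|^2\le d^2.$$
It follows that $\|z^0-u^m\|\le\sqrt{1+L^2}\,d\le\ell d$ and $\|\hat x_m-p_*\|\le2d$. Also, every weak cluster point of $(\hat x_m)$ belongs to (14) and lies within $d$ of $x^+$. Thus $\hat x_m\to p_*$ weakly, and the norm bound makes the convergence strong. For $z=(x,w,\xi)\in K$,
$$\langle F_mz,z-u^m\rangle\ge\alpha_m\|x-\hat x_m\|^2.$$
The proofs of (i) and (iii) now apply without change.

For (ii), take $v=(p_*,Ap_*,\zeta)$ with $\|\zeta\|\le1$. If $r_m\ge\ell$, then $\bar y^m-v$ is bounded in terms of $L$ and $d$, and
$$\langle F_mv,\bar y^m-v\rangle=\langle\zeta,A\bar x-\bar w\rangle+O(\alpha_m).$$
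By monotonicity and (6), the left side is $O(r_m/n_m)$. Taking the supremum over $\zeta$ gives
$$\operatorname{dist}(A\bar x,Q)\le\|A\bar x-\bar w\|=O(\alpha_m+r_m/n_m).\qquad\square$$

### 3.2. Examples

**The method of [4].** Method (22) of [4] performs one extragradient step of length $\beta_k$ on $C$ with the operator
$$\alpha_k^\mu A^*(I-P_Q)A+\alpha_k(I-x^+).$$
The parameters tested there are $\beta_k=(k+2)^{-1/2}$, $\alpha_k=\beta_k^{1/2}$ and $\mu=1/2$.

Take $C=\mathbb R$, $Q=\{0\}$, $Ax=tx$ and $x^1=x^+=1$. After $k$ steps, the iterate is a polynomial in $t$ of degree $4k$ with leading coefficient $\prod_{i\le k}s_i^2$, where $s_i=(i+2)^{-5/8}$. By Chebyshev's extremal theorem, its modulus at some nonzero $t\in[-L,L]$ is at least $\prod_{i\le k}(s_iL^2/4)^2$. For large $L$, the choice $k=\lfloor(L^2/(4e))^{8/5}\rfloor-2$ gives an overshoot of at least
$$\exp\big(2(L^2/(4e))^{8/5}-6\big).$$

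**Prescribed rates.** Table 1 lists values of (5). The column $\delta=0$ is also the threshold for deterministic schedules, since a deterministic choice of $U$ works there.

*Table 1: The critical exponent $a_*(\rho,\delta)$.*

| $\rho$ | $\delta=0$ | $\delta=0.1$ | $\delta=0.5$ | $\delta=0.9$ |
|---|---|---|---|---|
| 0.01 | 1.010 | 0.874 | 0.201 | 0.022 |
| 0.1 | 1.111 | 1.111 | 0.667 | 0.192 |
| 0.2 | 1.250 | 1.250 | 1.000 | 0.397 |
| 0.5 | 2.000 | 2.000 | 2.000 | 1.384 |

For the median overshoot and $\rho\le1/2$, the exponent is $2\sqrt{\rho/(1-\rho)}$. A median bound $\exp(L^a)$ with some $a<1$ is therefore compatible with order $\rho$ exactly when $\rho<1/5$.

**Vanishing risk.** Let $s>0$. For $M(L)=\exp(L^a)$ with $0<a<1$, we have $\log\log L_k\asymp k$. By Theorem 2.3(ii), the risk $(\log\log L)^{-s}$ is attainable exactly when $s\le1$.

For $M(L)=\exp((\log L)^2)$, we have $L_{k+1}=\exp\sqrt{L_k}$. Hence $\log^*L_k\asymp k$, where $\log^*$ is the iterated logarithm. The risk $(\log^*L)^{-s}$ is attainable exactly when $s\le1$. No convergent deterministic schedule attains either of these two bounds.
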